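# Certifying low rank representations in the pixel and DCT bases at once

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that first projects its input onto a subspace can turn an $\ell_2$ robustness certificate into an $\ell_\infty$ certificate. The loss is the $\infty\to2$ norm of the projection, and in any single orthonormal basis a semidefinite program (SDP) approximates its square within a factor $\pi/2$. We ask whether a constant factor survives when perturbations must be small in both the pixel basis and the Discrete Cosine Transform (DCT) basis.

Our first result determines the integrality gap of the natural SDP, up to absolute constants, for every dimension $n$, rank $r$ and pair of radii. For equal radii it is $\Theta(\min\{r,\log n\})$. Up to constants, no second basis is worse than the DCT, while a random basis has a bounded gap.

Our second result is that no efficient certificate does much better. Every constant factor is NP-hard, and a factor $(\log n)^{1-\epsilon}$ is hard under quasi-polynomial reductions. Both results rest on an embedding of bounded polynomials on the Boolean cube into signals that are bounded in both bases.

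## 1 Introduction

Randomized smoothing [CRK19] gives classifiers with certified robustness to $\ell_2$ perturbations. Awasthi, Jain, Rawat and Vijayaraghavan [AJRV20] used low rank structure in the data to carry these certificates over to $\ell_\infty$. For a classifier $x\mapsto f(\Pi x)$, with $\Pi$ an orthogonal projection, they divide the $\ell_2$ radius by an SDP upper bound on $\|\Pi\|_{\infty\to2}$. By the little Grothendieck inequality [Nes98], using this bound in place of the true norm costs only a factor $\sqrt{\pi/2}$ in the radius.

The same work observes that a perturbation with small pixel values can be plainly visible if it has a large DCT coefficient. It suggests that an imperceptible perturbation should be small in the DCT basis, and possibly in the pixel basis too. Its certificates, however, treat one basis at a time.

This can be very wasteful. Let $\Pi$ project onto the span of a single pixel and the constant image. Its $\infty\to2$ norm is $\Omega(\sqrt n)$ in each of the two bases. Yet $\|\Pi z\|_2=O(1)$ whenever all pixels and all DCT coefficients of $z$ lie in $[-1,1]$. We therefore ask:

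*Can the robustness of a projection to perturbations that are small in both bases be certified within a constant factor?*

The SDP extends to this setting with one extra constraint per DCT coefficient, and there are reasons to expect it to remain accurate. It is accurate when the second basis equals the first. It is also accurate when the second basis is random, and the entries of the DCT are as evenly spread as those of a random rotation. We show that the answer is nevertheless no.

**Our Contributions.**

*The integrality gap for all ranks and radii:* Let $\beta$ be the ratio of the DCT radius to the pixel radius. Over projections of rank at most $r$, the worst-case gap of the SDP is
$$\Theta\Big(\min\big\{r,\ \log\big(2+\sqrt n\,\min\{\beta,1/\beta\}\big)\big\}\Big).$$
The upper bound holds for every second basis (Section 2). The lower bound holds for the one-dimensional DCT used for audio and the two-dimensional DCT used for images (Section 3.1).

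*Hardness for every certificate:* For equal radii, no polynomial time algorithm achieves a constant factor unless $\mathrm P=\mathrm{NP}$. None achieves $(\log n)^{1-\epsilon}$ unless NP has quasi-polynomial time algorithms (Section 3.2). The set of perturbations is one fixed polytope in each dimension, and the projection is the only input.

*An embedding theorem:* Both lower bounds come from a family of signals whose low order products have spread-out spectra, while their high order products concentrate on few frequencies (Section 4).

## 2 Certified Robustness to Perturbations Bounded in Two Bases

Logarithms written $\log$ are in base 2. For an orthogonal matrix $O\in\mathbb R^{n\times n}$ and $\beta>0$, define
$$K=K(O,\beta)=\{z\in\mathbb R^n:\ \|z\|_\infty\le1,\ \|Oz\|_\infty\le\beta\},\qquad \|P\|_{K\to2}=\max_{z\in K}\|Pz\|_2 .$$
We write $\|z\|_K=\max\{\|z\|_\infty,\|Oz\|_\infty/\beta\}$.

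The classifier $g(x)=f(\Pi x)$ satisfies $g(x+z)=g(x+\Pi z)$. So if $g$ is constant on the $\ell_2$ ball of radius $\epsilon$ around $x$, it is constant on $x+(\epsilon/\|\Pi\|_{K\to2})K$. The classifier with decision region $\{x':\|\Pi(x'-x)\|_2\le\epsilon\}$ shows that no larger radius can be deduced.

We thus need upper bounds on $\|\Pi\|_{K\to2}^2$. The natural one is
$$\mathrm{SDP}(\Pi)=\max\big\{\langle\Pi,X\rangle:\ X\succeq0,\ X_{ii}\le1,\ (OXO^\top)_{ii}\le\beta^2\ \text{ for all } i\big\}.\tag{1}$$
Its dual certificates are pairs $y,y'\ge0$ with $\Pi\preceq\mathrm{diag}(y)+O^\top\mathrm{diag}(y')O$. Those of [AJRV20] are the cases $y=0$ and $y'=0$.

Let $\mathrm{gap}_r(O,\beta)$ be the supremum of $\mathrm{SDP}(\Pi)/\|\Pi\|_{K\to2}^2$ over nonzero orthogonal projections of rank at most $r$. Put
$$\Lambda=\sqrt n\,\min\{\beta,1/\beta\},\qquad \Gamma=\sqrt n\,\min\{1,\beta\}\cdot\max_{x\ne0}\frac{\|x\|_2}{\|x\|_1+\beta\|Ox\|_1}.$$
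When $\Lambda\le1$, one of the two constraints defining $K$ is redundant. The parameter $\Gamma$ is large when some vector is sparse in both bases. Since $\|\cdot\|_1\ge\|\cdot\|_2$, we always have $\Gamma\le\Lambda$.

**Theorem 2.1.** *For every orthogonal matrix $O$, every $\beta>0$ and every $r\ge1$,*
$$\mathrm{gap}_r(O,\beta)\le\min\Big\{r,\ \big(1+4\sqrt{\ln(2+4\Gamma)}\big)^2\Big\}.$$

The proof is in Appendix A. By Kashin's theorem ([Kas77], see [Bal97, Lecture 4]), there is an absolute $c>0$ such that, with probability $1-e^{-\Omega(n)}$, a Haar random $O$ satisfies $\|x\|_1+\|Ox\|_1\ge c\sqrt n\|x\|_2$ for all $x$. Then $\Gamma\le1/c$, and the gap is bounded for all ranks and radii at once.

## 3 Limits of Certification in the DCT Basis

The DCT of length $n$ is the orthogonal matrix
$$(O_n)_{jt}=c_j\sqrt{2/n}\,\cos\big(\pi j(t+\tfrac12)/n\big),\qquad 0\le j,t<n,$$
where $c_0=1/\sqrt2$ and $c_j=1$ otherwise. We say that $O$ *is a DCT* if $O=O_n$, or if $n=s^2$ and $O=O_s\otimes O_s$.

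### 3.1 The integrality gap

**Theorem 3.1.** *There are absolute constants $c,c'>0$ such that, for every DCT $O$, every $\beta>0$ and every $r\ge1$,*
$$c\,\min\{r,\log(2+\Lambda)\}\ \le\ \mathrm{gap}_r(O,\beta)\ \le\ c'\min\{r,\log(2+\Lambda)\}.$$

The upper bound follows from Theorem 2.1. The lower bound is proved in Appendix C. For equal radii, (1) can therefore underestimate the certifiable radius by a factor $\Omega(\sqrt{\log n})$, already for projections of rank $O(\log n)$.

The proof also has a geometric reading. For $\beta=1$, the space $(\mathbb R^n,\|\cdot\|_K)$ contains a uniformly Euclidean, uniformly complemented subspace of dimension $\Omega(\log n)$. The space $\ell_\infty^n$ has no such subspaces of growing dimension.

### 3.2 Hardness of certification

An integrality gap leaves open whether some other certificate succeeds. The next theorem, proved in Appendix D, shows that (1) is nearly optimal among efficient certificates.

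**Theorem 3.2.** *Fix either of the two DCT families and let $\beta=1$. Consider the problem of computing $\|\Pi\|_{K\to2}^2$ for a given rational orthogonal projection $\Pi\in\mathbb R^{n\times n}$.*

*(a) It is NP-hard to approximate within any constant factor.*

*(b) For every $\epsilon>0$, it has no polynomial time $(\log n)^{1-\epsilon}$-approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}(n)})$.*

## 4 Embedding Boolean Polynomials into Bounded Signals

Both lower bounds are derived from the following statement. For $S\subseteq[b]$ write $\xi^S=\prod_{j\in S}\xi_j$. Expectations over $\xi$ are uniform on $\{\pm1\}^b$.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $O$ be a DCT, let $m\ge1$ and $4\le k\le b$ be integers, and suppose that*
$$\log\Lambda\ \ge\ C\big(\log m+k\log(2b/k)\big).\tag{2}$$
*Then there are a number $D\ge\sqrt\Lambda$ and vectors $u_{v,S}\in\mathbb R^n$, indexed by $v\in[m]$ and $S\subseteq[b]$ with $1\le|S|\le2$, that vanish on a common set of at least $n/2$ coordinates and satisfy the following.*

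*(a) They are pairwise orthogonal, and $\|u_{v,S}\|_2^2=2^{-|S|-2}D$.*

*(b) If $|\sum_Sx_{v,S}\,\xi^S|\le1$ for all $v$ and all $\xi\in\{\pm1\}^b$, then $\sum_{v,S}x_{v,S}u_{v,S}\in K$.*

*(c) For $z\in K$, $v\in[m]$ and $j\in\{1,2\}$, let $F_{v,j}(\xi)=D^{-1}\sum_{|S|=j}\langle z,u_{v,S}\rangle\,\xi^S$. Then*
$$|\mathbb E[F_{v,j}\,p]|\le C\,\mathbb E[p]\qquad\text{for every }p:\{\pm1\}^b\to[0,\infty)\text{ of degree at most }k.$$

*For $\beta=1$, the vectors and $D$ can be computed to $\mathrm{poly}(n)$ bits in time $\mathrm{poly}(n)+2^{\mathrm{poly}(b)}$.*

Part (c) is a converse to (b). When $k=b$ we may take $p$ to be the indicator of a point, and (c) says that $|F_{v,j}|\le C$ everywhere. Allowing $k<b$ lets the hardness reduction use far more than $\log n$ variables.

**Description of the construction.** We cut the signal into frames. In each frame the variable $\xi_j$ is represented by a tone of frequency $\omega_j$, and a monomial by the product of its tones and a carrier of frequency $\omega_0$. The monomial $\xi^S$ then occupies the frequencies $\omega_0+\sum_{j\in S}\pm\omega_j$.

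The tones change from frame to frame. For $|S|\le2$, few frames share any one frequency, so the DCT coefficients stay small. For larger $S$, very many frames share each frequency, so a signal with small DCT coefficients has almost no correlation with $\xi^S$. Every $z\in K$ therefore behaves like a bounded polynomial of constant degree, and the homogeneous parts of such a polynomial are bounded too.

The collisions come from a simple identity. If the carrier has digits $(w^+,w^-)$ and a tone has digits $(w^+,-w^-)$, their sum forgets $w^-$ and their difference forgets $w^+$. We attach one such pair of digits to each set in a set system on $[b]$. A monomial then forgets one digit for every set that meets $S$ exactly once. Using sets at all scales keeps the number of digits linear in $b$ when $k=b$, which is what gives the sharp order $\log n$. The details are in Appendix B.

## 5 Related Work

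Our question comes from [AJRV20], which builds on the robust projections of [ACCV19]. Awasthi, Yu, Ferng, Tomkins and Juan [AYF+20] train networks against pixel attacks and DCT attacks together. Their adversary ranges over a union of balls, for which the norm $\|\Pi\|_{K\to2}$ would be a maximum of single-basis norms. We know of no earlier work on certification over the intersection.

*Grothendieck inequalities.* For quadratic maximization over $m$ centered ellipsoids or slabs, Nemirovski, Roos and Terlaky [NRT99] bound the SDP gap by $O(\log m)$. They also show that this order is attained when the constraints can be chosen freely. Their theorem already gives the upper bound $O(\log n)$ here.

Many structured constraints do much better. Kisliakov [Kis76] and Pisier [Pis78] proved Grothendieck's theorem for spaces of bounded functions with a reflexive annihilator, and Bourgain [Bou84] proved it for the disc algebra. The bounded gap for a random basis is essentially the Kisliakov–Pisier theorem combined with Kashin's. Theorem 2.1 is a quantitative version of that truncation argument. Our main contribution is the lower bound: as far as we know, no unbounded gap was known for time and frequency constraints.

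*Hardness.* Over a single cube, the factor $\pi/2$ is optimal for positive semidefinite forms unless $\mathrm P=\mathrm{NP}$ [BRS17]. When the polytope is part of the input, Brieden [Bri02] rules out constant factors for Euclidean norm maximization. Varadarajan, Venkatesh, Ye and Zhang [VVYZ07] obtain a small power of the logarithm for the polar problem of width. Bhattiprolu, Lee and Naor [BLN21] relate approximability to the type and cotype of the body.

For indefinite forms on the cube, Minzer and Zheng [MZ24] prove $(\log n)^{1-o(1)}$ hardness under quasi-polynomial reductions, using the reduction of [ABH+05]. Like that reduction, ours reads strategies for a two-prover game from degree one coefficients. Our objective is the collision operator of Dinur and Steurer [DS14]. None of these results covers a projection over the fixed polytope $K$.

*Borrowed tools.* Testing dissociated frequencies against nonnegative polynomials is the classical method of Riesz products. Sets that are met exactly once are the unique neighbors of expander codes [SS96]. Digit constructions in which some linear forms take few values are familiar from the Kakeya problem [KT99]. Appendix C uses a dual form of a fact from [CPV06], that $c_0\widehat\otimes_\pi c_0$ contains uniformly complemented Euclidean spaces. The second half of Lemma D.1 is a moment estimate of Hitczenko [Hit93]. We prove the versions that we need.

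## 6 Conclusion

Asking perturbations to be small in both the pixel and DCT bases can increase the robust radius of a projection by a factor of order $\sqrt n$. It also changes the cost of certification. For equal radii, the worst-case loss of the SDP in the radius rises from a constant to $\Theta(\sqrt{\log n})$, and under a standard assumption no efficient method improves the exponent.

These are worst-case statements with large constants. They say nothing about the projections learned from $32\times32$ images, and it would be useful to find conditions on the data under which (1) stays accurate. We also leave open whether the hardness factor can be raised to $\Omega(\log n)$, and whether $\mathrm P\neq\mathrm{NP}$ suffices for it.

## A Proof of the Upper Bound (Theorem 2.1)

Let $X$ be optimal for (1), and put $\kappa=\|\Pi\|_{K\to2}$.

*The bound $r$.* Let $u$ be a unit vector in the range of $\Pi$ with $u^\top Xu>0$. By Cauchy–Schwarz for the form $X$, the vector $z=Xu/\sqrt{u^\top Xu}$ lies in $K$. Hence $u^\top Xu=\langle z,u\rangle^2\le\kappa^2$. Summing over an orthonormal basis of the range gives $\mathrm{SDP}(\Pi)\le r\kappa^2$.

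*The logarithmic bound.* Let $\rho$ be the maximum in the definition of $\Gamma$. The body $[-1,1]^n+\beta O^\top[-1,1]^n$ has support function $\|x\|_1+\beta\|Ox\|_1$, so it contains the Euclidean ball of radius $1/\rho$. Thus every $w\in\mathbb R^n$ can be written as
$$w=f-O^\top f',\qquad \|f\|_\infty\le\rho\|w\|_2,\qquad\|f'\|_\infty\le\beta\rho\|w\|_2.\tag{3}$$
To make the choice measurable, take the pair $(f,f')$ of least Euclidean norm.

Put $\theta=1/(2+4\Gamma)$ and $\lambda=2\sqrt{\ln(1/\theta)}$. A standard Gaussian $\gamma$ satisfies $\mathbb E(|\gamma|-\lambda)_+^2\le e^{-\lambda^2/2}=\theta^2$.

Draw $g\sim N(0,X)$, and clip every coordinate of $g$ and of $Og$ at $\lambda$ times its standard deviation. This gives $g=a+h$ and $Og=a'+h'$, where $\|a\|_\infty\le\lambda$, $\|a'\|_\infty\le\lambda\beta$, and
$$\mathbb Eh_i^2\le\theta^2,\qquad\mathbb E(h'_i)^2\le\theta^2\beta^2,\qquad \mathbb E\|h\|_2^2,\ \mathbb E\|h'\|_2^2\le\theta^2\,\mathrm{tr}X\le\theta^2n\min\{1,\beta\}^2.$$
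Apply (3) to $w=h-O^\top h'$, which satisfies $\rho\,(\mathbb E\|w\|_2^2)^{1/2}\le2\theta\Gamma$. Define
$$y=h-f=O^\top(h'-f'),\qquad z=g-y=a+f=O^\top(a'+f').$$

Since $\theta+2\theta\Gamma=1/2$, we have $\mathbb Ey_i^2\le1/4$ and $\mathbb E(Oy)_i^2\le\beta^2/4$. So $4\,\mathbb E[yy^\top]$ is feasible for (1). Also $(\mathbb E\|z\|_K^2)^{1/2}\le\lambda+1/2$. The triangle inequality now gives
$$\sqrt{\mathrm{SDP}(\Pi)}=(\mathbb E\|\Pi g\|_2^2)^{1/2}\le(\lambda+\tfrac12)\kappa+\tfrac12\sqrt{\mathrm{SDP}(\Pi)}.$$
Hence $\mathrm{SDP}(\Pi)\le(1+2\lambda)^2\kappa^2$. ∎

## B Proof of the Embedding Theorem (Theorem 4.1)

### B.1 Three lemmas

Write $e(\alpha)=e^{2\pi i\alpha}$. For a finitely supported sequence $z$, let $\widehat z(\alpha)=\sum_tz(t)e(t\alpha)$.

**Lemma B.1.** *(i) For $z\in\mathbb R^n$,*
$$\|O_nz\|_\infty\le\sqrt{2/n}\,\sup|\widehat z|,\qquad\|O_nz\|_1\le12\sqrt n\int_0^1|\widehat z|.$$
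*(ii) For $N\ge2$, let $\phi_N(x)=\sin(\pi x/N)$ for integers $0\le x<N$, and let $\phi_N=0$ elsewhere. There is an absolute integer $C_0\ge1$ such that, for all $\alpha$,*
$$\sum_{l=0}^{N-1}|\widehat{\phi_N}(\alpha+l/N)|\le C_0N.$$
*In particular $\int_0^1|\widehat{\phi_N}|\le C_0$.*

*Proof.* (i) We have $|(O_nz)_j|\le\sqrt{2/n}\,|\widehat z(j/2n)|$, which gives the first bound. On the interval $I_j=[j/2n,(j+1)/2n]$,
$$|\widehat z(j/2n)|\le2n\int_{I_j}|\widehat z|+\int_{I_j}|\widehat z\,'|.$$
Sum over $j$ and use Bernstein's inequality $\int_0^1|\widehat z\,'|\le2\pi n\int_0^1|\widehat z|$.

(ii) Clearly $|\widehat{\phi_N}|\le N$. The second difference of $\phi_N$ has $\ell_1$ norm $O(1/N)$, so $|\widehat{\phi_N}(\alpha)|=O(N^{-1}\mathrm{dist}(\alpha,\mathbb Z)^{-2})$. Use the first estimate for the points within $1/N$ of $\mathbb Z$, and the second for the others. ∎

Given sets $T_1,\dots,T_L\subseteq[b]$, let $U(S)$ be the number of indices $i$ with $|S\cap T_i|=1$. Put $d_0=600$.

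**Lemma B.2.** *For $4\le k\le b$ there are sets $T_1,\dots,T_L\subseteq[b]$ and an integer $\Delta$ with $\log b\le\Delta\le L=O(k\log(2b/k))$, such that every element of $[b]$ lies in exactly $\Delta$ of the sets and*
$$\sum_{d_0\le|S|\le k}2^{-U(S)}\le2^{-6\Delta}.$$

*Proof.* Let $\nu=\lceil\log(2b/k)\rceil$ and $I=\lceil\log k\rceil+5$. For each $i\in[I]$, draw $6\nu$ uniformly random maps $[b]\to[2^i]$, all independent. Our sets are all the fibers of these maps, including empty ones, listed with multiplicity. Then $\Delta=6\nu I\ge\nu+I\ge\log b$ and $L\le6\nu2^{I+1}=O(k\nu)$.

Fix $S$ of size $d\le k$, and one map with $2^i\ge6d$. Reveal its values on $S$ one at a time. Each value repeats an earlier one with conditional probability at most $1/6$. If there are $Y$ repeats, then at least $d-2Y$ fibers meet $S$ exactly once. Moreover
$$\mathbb E\,2^{-(d-2Y)}\le2^{-d}(1+\tfrac36)^d=(3/4)^d.$$

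At least $\gamma_d:=\log(4k/d)\ge2$ values of $i\in[I]$ satisfy $2^i\ge6d$. Since $(3/4)^6\le1/4$, independence gives $\mathbb E\,2^{-U(S)}\le2^{-2\nu d\gamma_d}$. The number of sets of size $d$ is at most $(4b/d)^d\le2^{d(\gamma_d+\nu-1)}\le2^{\nu d\gamma_d}$.

Finally, $I\le\gamma_d+\log d+4\le\gamma_d(3+\frac12\log d)$. For $d\ge d_0$ this gives
$$6\Delta\le\nu\gamma_d(108+18\log d)\le\nu\gamma_dd/2.$$
Therefore $2^{6\Delta}\sum_{|S|=d}\mathbb E\,2^{-U(S)}\le2^{-\nu\gamma_dd/2}\le2^{-d}$. The sum over $d\ge d_0$ is less than 1, so some outcome has the required property. ∎

**Lemma B.3.** *There are an integer $M$ with $\log M=O(k\log(2b/k))$ and integers $\delta_{-1}=1,\delta_0,\dots,\delta_b\in[1,M)$ with the following property. If $a\in\{-2,\dots,2\}^{b+2}$ has between $1$ and $k+2$ nonzero entries, then $\sum_ja_j\delta_j\not\equiv0\pmod M$.*

*Proof.* Let $Q\le(4e(b+1)/(k+1))^{k+1}$ be the number of vectors in $\{-2,\dots,2\}^{b+1}$ with at most $k+1$ nonzero entries. Choose $\delta_0,\dots,\delta_b\in[2Q+1]$ in turn, so that neither $\delta_j$ nor $2\delta_j$ is a combination of the earlier numbers with such coefficients. Each step excludes at most $2Q$ values.

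The sums in the statement are then nonzero integers of absolute value at most $2(k+2)(2Q+1)$. Let $M$ exceed this bound by one. ∎

### B.2 The construction in one dimension

Let $O=O_n$, and take the objects given by Lemmas B.2 and B.3. Let $W=\{0,1,2,3\}^{2L}$ and $R=|W|$, and write elements of $W$ as $w=(w_i^+,w_i^-)_{i\in[L]}$. For $(v,w)\in[m]\times W$ define the frequencies
$$\omega_0=\delta_0+M\Big(100^Lv+\sum_{i=1}^L100^{i-1}(w_i^++10w_i^-)\Big),$$
$$\omega_j=\delta_j+M\sum_{i:\,j\in T_i}100^{i-1}(w_i^+-10w_i^-)\qquad(j\in[b]).$$
For $a\in\{-1,0,1\}^b$, put $\lambda_a(v,w)=\omega_0+\sum_ja_j\omega_j$ and $\sigma_i=\sum_{j\in T_i}a_j$. Then
$$\lambda_a(v,w)=\delta_0+\sum_ja_j\delta_j+M\Big(100^Lv+\sum_{i=1}^L100^{i-1}\big((1+\sigma_i)w_i^++10(1-\sigma_i)w_i^-\big)\Big).\tag{4}$$
Let $N_0=6(m+1)100^LM$.

**Lemma B.4.** *Let $a\in\{-1,0,1\}^b$ have support $S$.*

*(i) For each $v$, the map $w\mapsto\lambda_a(v,w)$ takes at most $4^{-U(S)}R$ values.*

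*(ii) If $|S|\le2$ and $N\ge N_0$, then the map $(v,w)\mapsto\lambda_a(v,w)\bmod N$ is at most $2^{4\Delta}$-to-one.*

*Proof.* (i) If $|S\cap T_i|=1$ then $\sigma_i=\pm1$, so one of $w_i^+,w_i^-$ does not appear in (4).

(ii) Here $|\lambda_a|<N_0/2$, so congruent values are equal. Suppose $\lambda_a(v,w)=\lambda_a(v',w')$. Since $|1\pm\sigma_i|\le3$, subtracting the two instances of (4) gives
$$\sum_{l=0}^{2L-1}d_l10^l+10^{2L}(v-v')=0,\qquad|d_l|\le9.$$
Each $d_l$ is a coefficient $1\pm\sigma_i$ times the difference of the corresponding digits of $w$ and $w'$. Reducing modulo 10 repeatedly shows that every $d_l=0$, and then $v=v'$.

So $w$ and $w'$ can differ only in digits whose coefficient vanishes. At most $2\Delta$ indices $i$ have $\sigma_i\ne0$, and each gives at most one such digit. ∎

The logarithms of $N_0$, $2mR$ and $4C_02^{6\Delta}$ are all $O(\log m+k\log(2b/k))$. So if $C$ is large enough, (2) makes each of these three numbers at most $\sqrt\Lambda$.

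Let $N$ be the largest multiple of $M$ that is at most $\beta\sqrt n/(2C_02^{6\Delta})$. Since $\Lambda\le\beta\sqrt n\le n/\Lambda$, we obtain
$$2C_02^{6\Delta}\le\frac{\beta\sqrt n}{N}\le4C_02^{6\Delta},\qquad N\ge\sqrt\Lambda\ge N_0,\qquad mRN\le n/2.\tag{5}$$

Number the pairs $(v,w)$ by $\tau(v,w)\in\{0,\dots,mR-1\}$. The *frame* $(v,w)$ consists of the coordinates $t=\tau(v,w)N+x$ with $0\le x<N$. On this frame put $\phi=\phi_N(x)$ and $h_j=\cos(2\pi\omega_jx/N)$ for $0\le j\le b$. For every $S\subseteq[b]$, define
$$u_{v,S}=\phi\,h_0\prod_{j\in S}h_j\ \text{ on the frames }(v,w),\ w\in W,\qquad u_{v,S}=0\ \text{ elsewhere}.$$
Let $D=RN$. By (5), $D\ge\sqrt\Lambda$ and at least $n/2$ coordinates are unused. Expanding the cosines gives
$$h_0\prod_{j\in S}h_j=\operatorname*{avg}_{\pm,\ \mathrm{supp}(a)=S}\ e\big(\pm\lambda_a(v,w)x/N\big).\tag{6}$$

The set system can be found by exhaustive search, and the $\delta_j$ greedily, in time $2^{\mathrm{poly}(b)}$. All other steps are explicit, which gives the stated running time.

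**Proof of (a).** Different values of $v$ use disjoint frames. Within a frame, $u_{v,S}u_{v,S'}$ is a combination of the functions $e\big(x(a_{-1}+\sum_{j\ge0}a_j\omega_j)/N\big)$. Here $|a_j|\le2$, and at most $6\le k+2$ entries of $a$ are nonzero.

We have $\omega_j\equiv\delta_j\pmod M$ and $M\mid N$. By Lemma B.3, only the term $a=0$ has nonzero average over $x$. Its coefficient is $\frac12\cdot\frac12\cdot2^{-|S|}$ if $S=S'$, and zero otherwise. This proves (a).

The same argument shows that, in every frame,
$$\operatorname*{avg}_x\prod_{j\in S}h_j=0\qquad\text{for }1\le|S|\le k.\tag{7}$$

**Proof of (b).** Let $z=\sum x_{v,S}u_{v,S}$. A multilinear polynomial bounded by 1 on $\{\pm1\}^b$ is bounded by 1 on $[-1,1]^b$, so $\|z\|_\infty\le1$. Its coefficients also satisfy $|x_{v,S}|\le1$.

There are at most $b^2\le2^{2\Delta}$ sets $S$. By (6), Lemma B.4(ii) and Lemma B.1(ii),
$$|\widehat z(\alpha)|\le\sum_S\operatorname*{avg}_{\pm,a}\sum_{v,w}\big|\widehat{\phi_N}(\alpha\pm\lambda_a(v,w)/N)\big|\le2^{2\Delta}\cdot2^{4\Delta}\cdot C_0N.$$
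Lemma B.1(i) and (5) now give $\|Oz\|_\infty\le\beta$.

**Proof of (c).** Fix $z\in K$ and $v\in[m]$, and put $c_S=\langle z,u_{v,S}\rangle/D$ for all $S\subseteq[b]$.

*Step 1: the DCT constraint suppresses high degrees.* Fix a sign and a vector $a$ with support $S$. Consider the signal that equals $\phi\cdot e(\pm\lambda_a(v,w)x/N)$ on the frames $(v,w)$, $w\in W$, and zero elsewhere. Its Fourier transform is
$$\sum_\lambda\widehat{\phi_N}(\alpha\pm\lambda/N)\,P_\lambda(N\alpha),\qquad P_\lambda(\eta)=\sum_{w:\ \lambda_a(v,w)=\lambda}e(\tau(v,w)\eta).$$
Let $R_\lambda$ be the number of terms of $P_\lambda$. Substitute $\alpha=(\eta+l)/N$, then use Lemma B.1(ii) and Parseval's identity:
$$\int_0^1\big|\widehat{\phi_N}(\alpha\pm\lambda/N)P_\lambda(N\alpha)\big|\,d\alpha=\int_0^1|P_\lambda(\eta)|\cdot\frac1N\sum_{l=0}^{N-1}\Big|\widehat{\phi_N}\Big(\frac{\eta+l\pm\lambda}N\Big)\Big|\,d\eta\le C_0\sqrt{R_\lambda}.$$

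By Lemma B.4(i) and Cauchy–Schwarz, $\sum_\lambda\sqrt{R_\lambda}\le2^{-U(S)}R$. Averaging as in (6) and applying Lemma B.1(i) gives $\|Ou_{v,S}\|_1\le12C_0\sqrt n\,2^{-U(S)}R$. Hence, by (5),
$$|c_S|\le\frac{\|Oz\|_\infty\|Ou_{v,S}\|_1}{RN}\le48C_0^2\,2^{6\Delta-U(S)}.$$
Lemma B.2 then yields
$$\sum_{d_0\le|S|\le k}|c_S|\le48C_0^2.\tag{8}$$

*Step 2: the pixel constraint controls nonnegative tests.* Let $p=\sum_{|S|\le k}p_S\xi^S$ be nonnegative on $\{\pm1\}^b$. By multilinearity it is nonnegative on $[-1,1]^b$. Using $|z\phi h_0|\le1$ and (7),
$$\Big|\sum_Sp_Sc_S\Big|=\Big|\operatorname*{avg}_{w,x}\ z\,\phi\,h_0\,p(h_1,\dots,h_b)\Big|\le\operatorname*{avg}_{w,x}\ p(h_1,\dots,h_b)=p_\emptyset .$$
Nonnegativity also gives $|p_S|\le p_\emptyset=\mathbb E[p]$. Combined with (8),
$$\Big|\sum_{|S|<d_0}p_Sc_S\Big|\le(1+48C_0^2)\,\mathbb E[p].\tag{9}$$

*Step 3: separating the degrees.* For $\rho\in[-1,1]$, the polynomial $\xi\mapsto p(\rho\xi)$ is nonnegative, has degree at most $k$, and has mean $\mathbb E[p]$. By (9), the univariate polynomial
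$$\rho\mapsto\sum_{|S|<d_0}\rho^{|S|}p_Sc_S$$
is bounded by $(1+48C_0^2)\mathbb E[p]$ on $[-1,1]$. Its degree is less than $d_0$. By Markov's inequality for derivatives of polynomials, its coefficients of $\rho$ and $\rho^2$ are at most $d_0^4(1+48C_0^2)\mathbb E[p]$ in absolute value. These coefficients are $\mathbb E[F_{v,1}p]$ and $\mathbb E[F_{v,2}p]$, which proves (c).

### B.3 The two-dimensional DCT

Let $O=O_s\otimes O_s$ and $A=\beta s$, so that $\Lambda=\min\{A,n/A\}>1$. Put $N'=\lceil\sqrt A\rceil$, which lies in $[2,s]$, and let $\psi=\phi_{N'}\in\mathbb R^s$. Then $\|\psi\|_2^2=N'/2$. By Lemma B.1,
$$\|O_s\psi\|_\infty\le\beta_2:=\sqrt{2/s}\,N',\qquad\|O_s\psi\|_1\le12C_0\sqrt s.$$

Let $\beta_1=\beta/\beta_2$ and $K_1=K(O_s,\beta_1)$. We have $\beta_1\sqrt s=A/(\sqrt2N')\in[\sqrt A/3,\sqrt A]$, so the parameter $\Lambda_1$ of $K_1$ is at least $\sqrt\Lambda/3$. After increasing $C$, the one-dimensional case applies to $K_1$. It gives vectors $u_{v,S}$ and a number $D_1\ge2$.

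We use the vectors $u_{v,S}\otimes\psi$ and the number $D=D_1N'/2\ge\sqrt\Lambda$. The support condition and part (a) are immediate. Part (b) holds because $z\in K_1$ implies $z\otimes\psi\in K$.

For (c), view $Z\in K$ as an $s\times s$ array and put $z=2Z\psi/N'$. Then $\|z\|_\infty\le2$, and
$$\|O_sz\|_\infty=\frac2{N'}\big\|(O_sZO_s^\top)(O_s\psi)\big\|_\infty\le24\sqrt2\,C_0\,\beta_1.$$
So $z\in34C_0K_1$. Since $\langle Z,u_{v,S}\otimes\psi\rangle/D=\langle z,u_{v,S}\rangle/D_1$, part (c) follows with a larger constant. This completes the proof of Theorem 4.1. ∎

## C Proof of the Integrality Gap (Theorem 3.1)

If $\min\{r,(\log\Lambda)/2C\}<2$, the lower bound follows from $\mathrm{gap}_r\ge1$. Otherwise let $d\ge2$ be the largest power of two not exceeding this minimum, and apply Theorem 4.1 with $m=1$ and $b=k=2d$.

Name the variables $\xi_1,\dots,\xi_d,\eta_1,\dots,\eta_d$, and let $u_{ij}$ be the vector attached to the monomial $\xi_i\eta_j$. For a $d\times d$ Hadamard matrix $H$, put
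$$z_j=\frac1d\sum_{i=1}^dH_{ji}\,u_{ij}\qquad(j\in[d]).$$
By (a), these vectors are orthogonal and $\|z_j\|_2^2=D/(16d)$. Let $\Pi$ be the projection onto their span. Its rank is $d\le r$.

*The SDP value is large.* For a unit vector $\theta\in\mathbb R^d$, the vector $\sum_j\theta_jz_j$ corresponds to the polynomial $\frac1d\sum_j\theta_j\eta_j(H\xi)_j$. This polynomial is bounded by $\|H\xi\|_2/d=1$, so $\sum_j\theta_jz_j\in K$ by (b). Maximizing over $\theta$ in each constraint separately shows that $X=\sum_jz_jz_j^\top$ is feasible for (1). Hence $\mathrm{SDP}(\Pi)\ge\mathrm{tr}X=D/16$.

*The norm is small.* Let $z\in K$ and $c_{ij}=\langle z,u_{ij}\rangle/D$. Since $k=b$, part (c) gives $|F_{1,2}|\le C$ pointwise. Taking the part of $F_{1,2}$ that is odd in $\xi$, we get $|\sum_{i,j}c_{ij}\xi_i\eta_j|\le C$ for all signs. By Khintchine's inequality and the triangle inequality in $\ell_2$,
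$$C\ge\mathbb E_\eta\sum_i\Big|\sum_jc_{ij}\eta_j\Big|\ge\frac1{\sqrt2}\sum_i\Big(\sum_jc_{ij}^2\Big)^{1/2}\ge\frac1{\sqrt2}\Big(\sum_j\Big(\sum_iH_{ji}c_{ij}\Big)^2\Big)^{1/2}.$$
Therefore
$$\|\Pi z\|_2^2=\frac{16d}D\sum_j\langle z,z_j\rangle^2=\frac{16D}d\sum_j\Big(\sum_iH_{ji}c_{ij}\Big)^2\le\frac{32C^2D}d.$$
The gap is thus at least $d/(512C^2)=\Omega(\min\{r,\log(2+\Lambda)\})$. ∎

Let $\mathcal B$ be the Euclidean ball of radius $\sqrt{D/(16d)}$ in the range of $\Pi$. We have shown that $\mathcal B\subseteq K$ and $\Pi K\subseteq23C\,\mathcal B$. This is the geometric statement in Section 3.1.

## D Proof of Hardness (Theorem 3.2)

We first extract from Theorem 4.1(c) the structure of the degree one coefficients.

**Lemma D.1.** *Let $k=2s\ge4$ and $F=\sum_jx_j\xi_j$. Suppose $|\mathbb E[Fp]|\le C\,\mathbb E[p]$ for every nonnegative $p$ of degree at most $k$. Then $x=x'+x''$ with $\|x'\|_1\le2C$ and $\|x''\|_2\le2C/\sqrt k$.*

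*Proof.* Let $\mu=(\mathbb EF^k)^{1/k}$ and take $p=F^{k-2}(F+\mu)^2$. Odd moments of $F$ vanish, so $\mathbb E[Fp]=2\mu^{k+1}$ and $\mathbb E[p]=\mu^k+\mu^2\,\mathbb EF^{k-2}\le2\mu^k$. Hence $\mu\le C$.

Let $x'$ consist of the $s$ entries of $x$ that are largest in absolute value, and let $x''=x-x'$. By Jensen's inequality,
$$\mu^k\ge\mathbb E\Big(\sum_jx_j'\xi_j\Big)^k\ge2^{-s}\|x'\|_1^k.$$
This gives the first bound. For the second, all terms in the expansion of $\mathbb EF^{2s}$ are nonnegative, so
$$\mu^{2s}\ge\frac{(2s)!}{2^ss!}\sum_{j_1,\dots,j_s\text{ distinct}}x_{j_1}^2\cdots x_{j_s}^2\ge(s/2)^s\|x''\|_2^{2s}.$$
In the last step we sum over one index at a time. Each sum omits fewer than $s$ indices, so it is at least $\|x''\|_2^2$. ∎

**Unique games.** A unique game with alphabet $[q]$ is a distribution over triples $(v',v,\pi)$. Here $v'\in V'$ and $v\in V$ lie on the two sides of a bipartite graph, and $\pi$ is a permutation of $[q]$. Its value $\mathrm{val}$ is the maximum, over labelings of the vertices, of the probability that $\pi$ maps the label of $v$ to the label of $v'$.

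For $x=(x_v)_{v\in V}$ with $x_v\in\mathbb R^q$, define
$$(\mathcal Gx)_{v'}=\sqrt{\Pr[v']}\ \mathbb E[\pi x_v\mid v'],$$
where $\pi$ acts by permuting coordinates. Jensen's inequality gives
$$\|\mathcal Gx\|_2\le\max_v\|x_v\|_2.\tag{10}$$

We use three published results.

1. For every $\delta>0$ there is $q$ such that it is NP-hard to distinguish unique games on $[q]$ of value at least $1/3$ from those of value at most $\delta$. This follows from the 2-to-2 Games Theorem [DKK+18, KMS18], which gives completeness arbitrarily close to $1/2$.

2. If a projection game, in particular a unique game, has value at most $\delta$, then its $t$-fold parallel repetition has value at most $(4\delta)^{t/4}$ [DS14, Corollary 1.3].

3. We have $\mathrm{val}\le\max\{\|\mathcal Gx\|_2:\ \|x_v\|_1\le1\text{ for all }v\}\le\sqrt{\mathrm{val}}$. This is [DS14, Claim 2.3], stated there for probability vectors $x_v$. The two maxima agree because $\mathcal G$ has nonnegative entries.

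**Reduction to a linear map.** Fix an even integer $B\ge10$ and put $\delta=1/(4B^4)$. Take a game of size $n_0$ from result 1. Every unique game has value at least $1/q$, so $q\ge1/\delta\ge B$.

Repeat the game $t$ times, and let $\mathcal G$ be the operator of the repeated game. Put
$$k=B^t,\qquad b=q^t,\qquad m=|V|^t,\qquad r=|V'|^t\,b.$$
The repeated game has value at least $3^{-t}$ in the YES case. By result 2, it has value at most $1/k$ in the NO case.

Let $n$ be the least power of 4 such that $n\ge(rk)^4$ and (2) holds with $\Lambda=\sqrt n$. Apply Theorem 4.1, and define the $r\times n$ matrix $P$ by
$$Pz=\mathcal G\,x(z),\qquad x(z)_{v,j}=\langle z,u_{v,\{j\}}\rangle/D.$$

*YES case.* If $\|x_v\|_1\le1$ for all $v$, then $z=\sum_{v,j}x_{v,j}u_{v,\{j\}}$ lies in $K$ by (b), and $x(z)=x/8$ by (a). Result 3 gives $\|P\|_{K\to2}\ge3^{-t}/8$.

*NO case.* For $z\in K$, part (c) and Lemma D.1 split each $x(z)_v$ as $x_v'+x_v''$. Result 3 gives $\|\mathcal Gx'\|_2\le2C/\sqrt k$, and (10) gives $\|\mathcal Gx''\|_2\le2C/\sqrt k$. Hence $\|P\|_{K\to2}\le4C/\sqrt k$.

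**From a linear map to a projection.** By (a), Bessel's inequality and (10), we have $\|Pz\|_2^2\le\|z\|_2^2/(8D)$.

Let $J\in\mathbb R^{r\times n}$ select $r$ coordinates on which all the $u_{v,S}$ vanish. This is possible because $r\le n/2$, and it gives $PJ^\top=0$. The matrix
$$A=\sqrt D\,P+(I-DPP^\top)^{1/2}J$$
therefore satisfies $AA^\top=I$. So $\Pi=A^\top A$ is an orthogonal projection with $\|\Pi z\|_2=\|Az\|_2$.

On $K$ we have $\|Jz\|_2\le\sqrt r$. Also $D\ge n^{1/4}\ge rk$. Hence $\|\Pi\|_{K\to2}/\sqrt D$ differs from $\|P\|_{K\to2}$ by at most $1/\sqrt k$.

To make the instance rational, round the entries of $A$ to $n$ bits and use the projection onto the resulting row space. This changes $\Pi$ by $\mathrm{poly}(n)2^{-n}$ in operator norm, which adds at most another $1/\sqrt k$ to the error. Once $t$ exceeds an absolute constant, we conclude that
$$\text{YES:}\quad\frac{\|\Pi\|_{K\to2}}{\sqrt D}\ge\frac{3^{-t}}{16},\qquad\qquad\text{NO:}\quad\frac{\|\Pi\|_{K\to2}}{\sqrt D}\le\frac{4C+2}{B^{t/2}}.$$
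The squared norms in the two cases differ by a factor $\Omega((B/9)^t)$, and $\log n=O(t\log n_0+kt\log q)$.

**Choice of parameters.** For (a), take $B=10$ and let $t$ be a large constant. Then $b$ is constant and $n=n_0^{O(1)}$. The reduction runs in polynomial time, and the ratio can be made larger than any given constant.

For (b), choose $B$ with $\log9/\log B<\epsilon$, and let $t=\lceil\log\log n_0/\log B\rceil$. Then $\log n_0\le k\le B\log n_0$. With constants depending on $\epsilon$, we get $\log n=O(k\log k)$ and $b=\mathrm{polylog}(n_0)$. The reduction therefore runs in time $2^{\mathrm{polylog}(n_0)}$. The ratio is $\Omega(k^{1-\log9/\log B})$, which exceeds $(\log n)^{1-\epsilon}$ for all large $n_0$. ∎
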